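# Bringing back deselected tasks: the permutation cost of the Benjamini–Hochberg procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Hu and Zhao wrote the Benjamini–Hochberg (BH) procedure as a fixed-point iteration in which a deselected hypothesis never returns. For $m$ permutation tests, they showed that $O(m\log^2 m)$ permutations suffice to control the false discovery rate at level $q$ while keeping, with probability $1-\varepsilon$, every discovery of exact BH at level $q/(1+\delta)$. We ask what the no-return rule costs, and obtain two answers. (1) Every iteration of their kind needs order $m\log^2 m$ permutations, whichever sequential tests it uses. (2) Over all adaptive procedures, the smallest possible number is asymptotic to $(1-\varepsilon)q^{-1}m\log(m/\varepsilon)\log\log m$, whatever the value of $\delta$. The optimum is attained by running a cheap iteration to locate the threshold and then bringing every hypothesis back once. This procedure controls the false discovery rate in finite samples, also under positive regression dependence.

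*Keywords:* multiple testing, false discovery rate, fixed-point iteration, permutation test, sequential Monte Carlo test

## 1 Introduction

Permutation tests are valid under weak assumptions, but their exact p-values can rarely be computed. One samples permutations instead. When many hypotheses are tested, the relevant p-values are small and this sampling becomes the main expense of the analysis.

Gao, Hu and Zhao (2024) observed that the BH procedure (Benjamini and Hochberg, 1995) is the fixed-point iteration of the adjustment of Benjamini and Yekutieli (2005). One starts with all $m$ hypotheses. Whenever $r$ of them remain, one tests these at level $qr/m$ and deselects those that are not significant. Their general theory requires the iteration to be *contracting*: a deselected task may not come back. For permutation tests this looks like a pure saving, because a deselected hypothesis consumes no further permutations. It leads to a procedure that controls the false discovery rate (FDR) with $O(m\log^2m)$ permutations in total.

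This article asks whether permutations can be saved by giving up contraction. They can, by a factor of order $\log m/\log\log m$, and no larger saving is possible.

### 1.1 The permutation cost of the BH procedure

Let $\boldsymbol p=(p_1,\dots,p_m)\in(0,1]^m$ be the exact p-values. A random permutation for hypothesis $i$ gives an *exceedance* if the permuted statistic is at least the observed one. Given $\boldsymbol p$, the exceedance indicators are independent, and those of hypothesis $i$ are Bernoulli($p_i$). We write $\boldsymbol P$ when the exact p-values are regarded as random, and call $P_i$ *valid* if $\mathbb P(P_i\le u)\le u$ for all $u\in[0,1]$.

A *Monte Carlo procedure* draws these indicators one at a time. It may use all earlier indicators and auxiliary randomness to choose the next hypothesis or to stop. After an almost surely finite number $N$ of draws, it outputs a rejection set $\mathcal S\subseteq[m]=\{1,\dots,m\}$.

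Let $\mathcal S^\infty(\alpha)$ be the output of BH at level $\alpha$ on the exact p-values. Thus
$$
\mathcal S^\infty(\alpha)=\{i:p_i\le\alpha k/m\},\qquad k=\max\{r: p_{(r)}\le\alpha r/m\},
$$
with $k=0$ if there is no such $r$. Throughout, $q,\varepsilon\in(0,1)$, $\delta>0$ and $q'=q/(1+\delta)$. We adopt the two guarantees of Gao, Hu and Zhao (2024, Section 4).

**Definition 1.** A Monte Carlo procedure is *$(q,\delta,\varepsilon)$-faithful* if it has the following properties.

* **(F)** Whenever $P_1,\dots,P_m$ are independent and those in a set $\mathcal H_0$ of nulls are valid,
$$\mathrm{FDR}=\mathbb E\left[\frac{|\mathcal S\cap\mathcal H_0|}{1\vee|\mathcal S|}\right]\le q.$$
* **(C)** For every $\boldsymbol p$, we have $\mathbb P_{\boldsymbol p}\{\mathcal S^\infty(q')\subseteq\mathcal S\}\ge1-\varepsilon$.

Let $B_m(q,\delta,\varepsilon)$ be the smallest $B$ such that some faithful procedure always has $N\le B$.

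For $\delta\le1$ and $\varepsilon\le1/2$, Gao, Hu and Zhao give
$$
B_m(q,\delta,\varepsilon)\le\frac{2(1+4\delta/3+\delta^2/3)}{\delta^2q}\,m\log(m/\varepsilon)\,(\log m+1).\tag{1}
$$
Our main result determines $B_m$ to first order.

**Theorem 1.** *Fix $q\in(0,1)$, $\delta>0$ and $0<\varepsilon_0<1-q$. As $m\to\infty$, uniformly in $\varepsilon\in(0,\varepsilon_0]$,*
$$
B_m(q,\delta,\varepsilon)=(1+o(1))\,\frac{1-\varepsilon}{q}\;m\,\log(m/\varepsilon)\,\log\log m .
$$

The slack $\delta$, which enters (1) through $\delta^{-2}$, does not appear in the leading term. The restriction on $\varepsilon$ is needed: if $\varepsilon\ge1-q$, rejecting everything with probability $q$ is faithful and uses no permutations.

The following heuristic explains the rate; it is not used in the proofs. Suppose exact BH makes $k$ discoveries, so its threshold is $t\approx qk/m$. To keep them all, we may lose each with probability about $\varepsilon/k$. One exceedance multiplies the likelihood ratio of a p-value $x\gg t$ against $t$ by $x/t$. A hypothesis with p-value $x$ can therefore be dismissed after about $\log(k/\varepsilon)/\log(x/t)$ exceedances, each costing $1/x$ permutations. Above the threshold, at most $mx/q$ p-values lie below $x$. This suggests a worst-case total of
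$$
\frac mq\log(k/\varepsilon)\int_{et}^1\frac{dx}{x\log(x/t)}=\frac mq\log(k/\varepsilon)\log\log(1/t).
$$
A contracting iteration has to dismiss that hypothesis while its current threshold is still comparable to $x$. It loses the factor $\log(x/t)$ in the denominator, and the integral becomes about $\log(1/t)$.

### 1.2 Related work, contributions, and organization

The closest work is Gao, Hu and Zhao (2024). Besides (1), they argue that order $m\log m$ permutations are needed when BH is applied with permutation numbers fixed in advance. To our knowledge, these were the best bounds for this problem.

Besag and Clifford (1991) introduced the idea of sampling until a given number of exceedances. Sandve, Ferkingstad and Nygård (2011) and Fischer, Barry and Ramdas (2024) combined it with BH. Our first pass is a variant of these methods and of the iteration of Gao, Hu and Zhao.

Other work pursues different guarantees. Gandy and Hahn (2014) aim at the decisions of exact BH without any slack, for which the expected effort can be infinite (Hahn, 2018). Zhang, Zou and Tse (2019) recover the output of BH based on $n$ permutations per hypothesis. They find the average cost $m\sqrt n$ up to logarithmic factors, where $n$ is typically at least of order $m$. Hahn (2015) studies optimal allocation for the Bonferroni procedure when the p-values are known.

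Several of our tools have precedents. Malloy and Nowak (2014) showed that coordinatewise sequential recovery of $k$ signals costs, per coordinate, $\log k$ divided by a Kullback–Leibler divergence. Wang et al. (2024) prove related bounds for adaptive algorithms with noisy bits. Both concern two fixed distributions. Here the p-values range over many scales, the threshold is unknown, and false rejections are limited only through the FDR. Our stopping boundary is of the likelihood-ratio type of Schwarz (1962). Our FDR proof combines the dependency control lemma of Blanchard and Roquain (2008) with random p-value weights (Genovese, Roeder and Wasserman, 2006; Ignatiadis, Wang and Ramdas, 2024).

We make three contributions.

1. We construct a two-pass procedure that attains the bound in Theorem 1. It controls the FDR in finite samples under positive regression dependence.
2. We prove the matching lower bound for all adaptive, randomized procedures. The same order is needed in expectation, already for strong signals among uniform nulls.
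3. We show that contracting iterations need order $m\log(m/\varepsilon)\log m$ permutations, even under the global null. So (1) has the optimal order within its own class.

Section 2 describes the procedure, Section 3 gives the lower bounds, and Section 4 discusses limitations and open questions. The longer proofs are in the Supplementary Materials.

## 2 A two-pass approach to BH with permutation tests

The first pass is a contracting iteration with few permutations. It may lose some discoveries, but only a small fraction, so it still locates the threshold. The second pass brings all hypotheses back and tests them against that threshold.

### 2.1 Method and FDR control

We schedule permutations at random times. Each hypothesis has a clock, and its permutations are placed at the points of a unit-rate Poisson process on that clock. To *advance* the clock is to draw the permutations that it passes. The exceedance times $E_{i1}<E_{i2}<\cdots$ then form a Poisson process of rate $p_i$. The second pass uses new clocks and new permutations, with exceedance times $E'_{ij}$. We can therefore write
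$$
E_{ij}=\Gamma_{ij}/p_i,\qquad E'_{ij}=\Gamma'_{ij}/p_i,\tag{2}
$$
where $(\Gamma_{ij})_j$ and $(\Gamma'_{ij})_j$, $i\in[m]$, are the arrival times of $2m$ independent unit-rate Poisson processes. Their law does not depend on $\boldsymbol p$.

Fix a tuning parameter $\eta\in(0,1/2]$ and put
$$
L=\log\frac{12m}{\eta^2\varepsilon},\qquad x_r=e^{-4\eta}\frac{qr}m,\qquad h_r=\left\lceil\frac{12}{\eta^3}+\frac{\eta L}{\log(er)}\right\rceil,
$$
$$
H=\left\lceil\frac{8L}{\eta^2}\right\rceil,\qquad b_j=j\exp\left(-\eta-\frac Lj-\sqrt{\frac{2L}j}\right).
$$
Note that $h_r$ is nonincreasing, $b_j$ is increasing, and $e^{-2\eta}H\le b_H\le H$. Let $k_0$ be the least positive integer $k$ with $k/(\log k+2)\ge6\eta^{-4}$. This inequality then holds for all $k\ge k_0$.

> **Algorithm 1** (Two-pass BH with permutation tests)
>
> **Input:** $q,\varepsilon,\eta$ and a cap $B$.
>
> **First pass.** Set $\mathcal A_{m+1}=[m]$. For $r=m,m-1,\dots,1$:
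> * Advance the first clock of each $i\in\mathcal A_{r+1}$ to time $h_r/x_r$. Let $\mathcal A_r$ consist of those with fewer than $h_r$ exceedances so far.
> * If $|\mathcal A_r|\ge r$, set $R_1=r$ and $\mathcal A=\mathcal A_r$, and end the pass.
>
> If this never happens, set $R_1=0$ and $\mathcal A=\emptyset$.
>
> **Second pass.** Make all $m$ hypotheses active and set $\bar R=R_1\vee k_0$. For $r=\bar R,\bar R-1,\dots,1$:
> * Advance the second clock of each active $i$ towards time $b_H/x_r$. Stop the clock and deactivate $i$ as soon as an exceedance already seen satisfies $E'_{ij}\le b_j/x_r$ with $j\le H$. Let $\mathcal B_r$ be the set still active.
> * If $|\mathcal A\cup\mathcal B_r|\ge r$, set $R=r$ and **output** $\mathcal A\cup\mathcal B_r$.
>
> If this never happens, set $R=0$ and **output** $\emptyset$.
>
> **Cap.** If more than $B$ permutations would be needed, stop and **output** $\emptyset$.

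When $R_1\ge k_0$, the second pass ends after its first step. The sets in the algorithm have the closed forms
$$
\mathcal A_r=\left\{i: p_i<x_s\frac{\Gamma_{i,h_s}}{h_s}\text{ for all }s=r,\dots,m\right\},\qquad
\mathcal B_r=\left\{i:p_i<x_r\min_{j\le H}\frac{\Gamma'_{ij}}{b_j}\right\}.\tag{3}
$$
We use (3) to define these sets also at levels that the algorithm does not visit. The Monte Carlo error thus acts as a random weight on the exact p-value.

Recall that $\boldsymbol P$ is *positively regression dependent* (PRDS) on $\mathcal H_0$ if $u\mapsto\mathbb P(\boldsymbol P\in D\mid P_i=u)$ is nondecreasing for every $i\in\mathcal H_0$ and every measurable increasing set $D$ (Benjamini and Yekutieli, 2001). Independent p-values are PRDS.

**Proposition 1.** *If the null p-values are valid and $\boldsymbol P$ is PRDS on $\mathcal H_0$, then Algorithm 1 has $\mathrm{FDR}\le q|\mathcal H_0|/m$ for every cap $B$.*

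*Proof.* The cap can only replace the output by $\emptyset$, so we may ignore it. Define
$$
W_i=e^{2\eta}\max\Big\{\sup_{j\ge12/\eta^3}\Gamma_{ij}/j,\ \Gamma'_{iH}/H\Big\}.
$$
Doob's $L^2$ inequality for the reverse martingale $\Gamma_{ij}/j$ gives $\mathbb E\sup_{j\ge n}|\Gamma_{ij}/j-1|\le2n^{-1/2}$. Also $\mathbb E|\Gamma'_{iH}/H-1|\le H^{-1/2}$. Hence $\mathbb EW_i\le e^{2\eta}(1+2\eta)\le e^{4\eta}$.

We have $|\mathcal S|\ge R\ge R_1$, and $\mathcal S=\emptyset$ if $R=0$. By (3), every $i\in\mathcal S$ satisfies $P_i\le x_RW_i$.

Condition on all the $\Gamma$'s and $\Gamma'$'s, which are independent of $\boldsymbol P$. Lowering $\boldsymbol P$ enlarges every $\mathcal A_r$ and $\mathcal B_r$, and these sets increase with $r$. It follows that $R_1$, $\mathcal A$, $\bar R$ and $R$ are nonincreasing in $\boldsymbol P$.

Blanchard and Roquain (2008, Lemma 3.2(ii) and the proof of Proposition 3.6) show the following under our assumptions. If $R\ge0$ is a nonincreasing function of $\boldsymbol P$, $i\in\mathcal H_0$ and $c>0$, then $\mathbb E[1_{\{P_i\le cR\}}/R]\le c$, where $0/0=0$. Apply this with $c=e^{-4\eta}qW_i/m$ to get
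$$
\mathrm{FDR}\le\sum_{i\in\mathcal H_0}\mathbb E\left[\frac{1_{\{P_i\le x_RW_i\}}}{R}\right]\le\sum_{i\in\mathcal H_0}\frac{e^{-4\eta}q\,\mathbb EW_i}{m}\le\frac{q|\mathcal H_0|}m.\qquad\blacksquare
$$

### 2.2 Computation complexity

The next result shows that a cap of the order in Theorem 1 is enough for every configuration of p-values.

**Theorem 2.** *There is a constant $C_\eta$, depending only on $\eta$, such that Algorithm 1 with the cap*
$$
B=\frac{mL}q\left\{e^{10\eta}\log\log(em)+C_\eta\right\}
$$
*satisfies $\mathbb P_{\boldsymbol p}\{\mathcal S^\infty(e^{-6\eta}q)\subseteq\mathcal S\}\ge1-\varepsilon$ for all $m,q,\varepsilon$ and $\boldsymbol p$. In particular, it is $(q,\delta,\varepsilon)$-faithful if $e^{6\eta}\le1+\delta$.*

The further factor $1-\varepsilon$ in Theorem 1 comes from a simple randomization. With probability nearly $\varepsilon$ one rejects nothing, and otherwise one runs Algorithm 1 at a correspondingly higher level.

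## 3 Lower bounds

### 3.1 Arbitrary adaptive procedures

Consider the following model, with parameters $k\in[m]$, $\pi_0\in(0,1]$ and $a\in(0,1)$. The first $k$ hypotheses are non-null, with any fixed p-values not exceeding $q'k/m$. The remaining hypotheses are independent. Each is null with probability $\pi_0$, in which case $P_i$ is uniform on $(0,1)$. Otherwise it is non-null and $P_i$ is uniform on $(0,a)$. These p-values have constant density on $(0,a)$, equal to
$$
\kappa=\pi_0+(1-\pi_0)/a .
$$

**Theorem 3.** *Fix $q,\delta,\pi_0,a$ and $\zeta\in(0,1)$. Let $m\to\infty$ with $k\to\infty$ and $k/m\to0$, and let $\varepsilon$ depend on $m$ in any way. In the model above, every sequence of $(q,\delta,\varepsilon)$-faithful procedures satisfies*
$$
\mathbb P\big\{N>\zeta\,\kappa\, m\log(k/\varepsilon)\log\log(m/k)\big\}\ \ge\ 1-\varepsilon-\frac{q\kappa}{\pi_0}-o(1).
$$

The lower bound in Theorem 1 follows by taking $\pi_0$ close to $1$ and $\kappa$ close to $(1-\varepsilon)/q$.

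**Example 1** (Strong signals among uniform nulls). Take $\pi_0=1$ and $k=\lceil m^\beta\rceil$ with $0<\beta<1$. Then $\kappa=1$. For fixed $\varepsilon<1-q$, Theorem 3 gives
$$
\mathbb EN\ge\{\beta(1-\varepsilon-q)-o(1)\}\,m\log m\log\log m .
$$
So the order in Theorem 1 is unchanged if the cap is replaced by a bound on the expected number of permutations.

### 3.2 Contracting iterations

Let $X_i\in\{0,1\}^{\mathbb N}$ be the sequence of exceedance indicators of hypothesis $i$.

**Definition 2.** For each $r\in[m]$, let $d_r$ be a non-randomized sequential test. It reads a binary sequence up to a stopping time $\tau_r$ and returns $0$ or $1$. Assume that $\mathbb P\{d_r(X_i)=1\}\le qr/m$ whenever $P_i$ is valid. The associated *contracting iteration* is
$$
\mathcal S^1=[m],\qquad\mathcal S^{n+1}=\{i\in\mathcal S^n:d_{|\mathcal S^n|}(X_i)=1\},
$$
run until the set no longer changes. Indicators are reused across steps, and $N$ counts each indicator that is read only once.

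The permutation algorithm of Gao, Hu and Zhao is the case in which each $\tau_r$ is a constant. Another example is BH with Besag–Clifford p-values, computed by fixed-point iteration. The definition allows arbitrary stopping boundaries.

**Theorem 4.** *Fix $q$ and $\delta$. There is $c>0$ with the following property. Consider any sequence of contracting iterations satisfying (C), where $\varepsilon\le1/2$ may depend on $m$. If $P_1,\dots,P_m$ are independent and uniform, then*
$$
\mathbb P\{N\ge c\,m\log(m/\varepsilon)\log m\}\to1 .
$$

The reason is that the test $d_r$ must be safe in case there are exactly $r$ discoveries. The iteration pays for this safety at every level that it visits.

## 4 Discussion

We have determined the number of permutations needed to approximate BH in the sense of Gao, Hu and Zhao. Contracting iterations exceed it by a factor of order $\log m/\log\log m$, and bringing the hypotheses back once removes the excess.

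Our results concern the growth of the cost with $m$. The constant $C_\eta$ is large and has not been optimized, and we do not claim that Algorithm 1 with these tuning values is faster at present-day problem sizes. It would be useful to find the term of order $m\log m$, where the dependence on $\delta$ should appear.

The lower bounds apply to procedures that learn about the p-values through exceedance indicators. Importance sampling and analytic tail approximations use more information and are not covered. Theorem 4 also assumes that each test sees only its own indicators and the size of the current set. It says nothing about elimination schemes that first estimate the threshold by other means.

---

# Supplementary Materials

## A Technical proofs

### A.1 Section 1

*Proof of Theorem 1.* We use Proposition 1 and Theorems 2 and 3.

**Upper bound.** Fix $\eta\in(0,1/2]$ with $e^{6\eta}\le1+\delta$. Put $\lambda=(1-\varepsilon)/(1-\eta\varepsilon)$, so that $q<\lambda<1$. With probability $\lambda$, run Algorithm 1 with $(q/\lambda,\eta\varepsilon)$ in place of $(q,\varepsilon)$ and with the cap of Theorem 2. Otherwise output $\emptyset$.

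The FDR is at most $q$, and the containment in (C) holds with probability at least $\lambda(1-\eta\varepsilon)=1-\varepsilon$. Hence
$$
B_m(q,\delta,\varepsilon)\le\frac{1-\varepsilon}{(1-\eta)q}\;m\log\left(\frac{12m}{\eta^3\varepsilon}\right)\{e^{10\eta}\log\log(em)+C_\eta\}.
$$
The ratio of this bound to the expression in the theorem tends to $e^{10\eta}/(1-\eta)$, uniformly in $\varepsilon$. Now let $\eta\to0$.

**Lower bound.** By compactness, it suffices to consider sequences $m\to\infty$ along which $\varepsilon\to\varepsilon_*\in[0,\varepsilon_0]$. Choose $\kappa\in(1,(1-\varepsilon_*)/q)$, and then $\pi_0<1$ with $\varepsilon_*+q\kappa/\pi_0<1$. Put $a=(1-\pi_0)/(\kappa-\pi_0)$ and $k=\lceil m^\beta\rceil$, where $\beta\in(0,1)$.

For large $m$, the event in Theorem 3 has positive probability. Moreover, $\log(k/\varepsilon)\ge\beta\log(m/\varepsilon)$ and $\log\log(m/k)\sim\log\log m$. Therefore
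$$
\liminf\frac{B_m(q,\delta,\varepsilon)}{m\log(m/\varepsilon)\log\log m}\ge\zeta\beta\kappa .
$$
Let $\zeta,\beta\to1$ and $\kappa\to(1-\varepsilon_*)/q$. $\blacksquare$

### A.2 Section 2

Write $\psi(z)=e^{-z}-1+z$. This function is convex with $\psi(0)=0$, so it is superadditive on $[0,\infty)$. The inequality $e^{-z}\ge(2-z)/(2+z)$ gives $\psi(z)\ge z^2/(2+z)$ for $z\ge0$. In particular, $\psi(\eta)\ge\eta^2/3$, $\psi(1)\ge1/3$ and $\psi(v+\sqrt{2v})\ge v$. Hence, for integers $l\ge0$ and reals $v\ge0$,
$$
\psi(\eta+l)\ge\frac{\eta^2(l+1)}3,\qquad\psi(\eta+v+\sqrt{2v})\ge\frac{\eta^2}3+v.\tag{A.1}
$$

**Lemma A.1.** *Let $\Gamma_j$ be the arrival times of a unit-rate Poisson process. For $z,n>0$,*
$$
\mathbb P(\Gamma_j\le je^{-z}\text{ for some }j\ge n)\le e^{-n\psi(z)}.
$$
*For each $j\ge1$, we also have $\mathbb P(\Gamma_j>je^{z})\le e^{-jz^2/2}$.*

*Proof.* The process $\exp\{jz-(e^z-1)\Gamma_j\}$ is a nonnegative martingale with mean one. It is at least $e^{j\psi(z)}$ when $\Gamma_j\le je^{-z}$, so the maximal inequality gives the first bound. The second follows from the Chernoff bound $\exp\{-j(e^z-1-z)\}$. $\blacksquare$

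*Proof of Theorem 2.* We analyze the algorithm without its cap, and show at the end that the cap is unlikely to be reached. The letter $C$ denotes constants that depend only on $\eta$. Put
$$
q_0=e^{-6\eta}q,\qquad k=|\mathcal S^\infty(q_0)|,\qquad r_0=\lceil e^{-\eta}k\rceil.
$$
We may assume $k\ge1$, and label the hypotheses so that $p_1\le\dots\le p_m$. Then $\mathcal S^\infty(q_0)=[k]$, and
$$
p_i\le\frac{q_0k}m\le e^{-\eta}x_{r_0}\quad(i\le k),\qquad p_i>\frac{q_0i}m\quad(i>k).\tag{A.2}
$$

**Step 1: $\bar R\ge r_0$ with probability at least $1-\varepsilon/4$.** This is automatic if $k\le k_0$, so let $k>k_0$.

Suppose $i\le k$ and $i\notin\mathcal A_{r_0}$. By (3) and (A.2), $\Gamma_{i,h_s}\le h_se^{-\eta}r_0/s$ for some $s\ge r_0$. Let $l\ge0$ be the integer with $e^lr_0\le s<e^{l+1}r_0$. Then
$$
\Gamma_{i,h_s}\le h_se^{-\eta-l},\qquad h_s\ge n_l:=\frac{12}{\eta^3}+\frac{\eta L}{\log k+l+2}.
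$$
By (A.1) and the definition of $k_0$,
$$
n_l\,\psi(\eta+l)\ge\frac{4(l+1)}\eta+\frac{\eta^3L}{3(\log k+2)}\ge\frac{4(l+1)}\eta+\frac{2L}{\eta k}.
$$
Applying Lemma A.1 and summing over $l$, we obtain
$$
\mathbb P(i\notin\mathcal A_{r_0})\le\gamma:=2\exp\left(-\frac4\eta-\frac{2L}{\eta k}\right)<1.
$$

These events are independent over $i\le k$. If $R_1<r_0$, then $|\mathcal A_{r_0}|<r_0$. In that case at least $k-r_0+1\ge(1-e^{-\eta})k\ge\eta k/2$ of the events occur. Thus
$$
\mathbb P(R_1<r_0)\le2^k\gamma^{\eta k/2}\le4^ke^{-2k-L}\le e^{-L}\le\varepsilon/4.
$$

**Step 2: containment.** By Lemma A.1 and (A.1), $\mathbb P(\Gamma'_{ij}\le b_j)\le e^{-L-\eta^2j/3}$. The sum of these bounds over $i\in[m]$ and $j\ge1$ is at most $3me^{-L}/\eta^2=\varepsilon/4$.

Suppose none of these events occurs and $\bar R\ge r_0$. Then $\mathcal B_{r_0}\supseteq\{i:p_i\le x_{r_0}\}\supseteq[k]$. Since $k\ge r_0$, we get $R\ge r_0$. Hence $\mathcal S\supseteq\mathcal B_R\supseteq[k]$.

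**Step 3: clock time in the first pass.** Put $u_r=h_r/x_r$ and $u_{m+1}=0$. If level $r$ is visited, then $|\mathcal A_{r+1}|\le r$. So at most $r$ clocks advance at that level, each by $u_r-u_{r+1}$. The total clock time is therefore at most
$$
\sum_{r=1}^mr(u_r-u_{r+1})=\sum_{r=1}^mu_r\le\frac{mL}q\{\eta e^{4\eta}\log\log(em)+C\}.\tag{A.3}
$$
Here we used $\sum_{r\le m}1/r\le\log(em)\le L$ and $\sum_{r\le m}1/\{r\log(er)\}\le1+\log\log(em)$.

**Step 4: clock time in the second pass.** Condition on a first pass with $\bar R\ge r_0$. Put
$$
t=x_{\bar R},\qquad\rho=e^{2\eta}\bar R,\qquad\rho_1=e^{1+1/\eta}\rho.
$$
Then $t=q_0\rho/m$ and $\rho\ge k$. By (A.2), $p_i>ti/\rho$ for all $i>\rho$.

Let $D_i$ be the final reading of the second clock of hypothesis $i$. Every visited level is at least $\bar R/k_0$, because either only the level $\bar R$ is visited or $\bar R=k_0$. So $D_i\le k_0H/t$, and
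$$
\sum_{i\le\rho}D_i\le\frac{k_0Hm}{q_0}\le\frac{CmL}q.\tag{A.4}
$$

For $i>\rho$, define
$$
j_i=\begin{cases}H,&i\le\rho_1,\\[4pt] \left\lceil\dfrac{(1+\eta)L}{\log(i/\rho)-1/\eta}\right\rceil,&i>\rho_1,\end{cases}
\qquad J_i=\min\{j\ge j_i:\Gamma'_{ij}\le e^\eta j\}.
$$
We claim that
$$
D_i\le E'_{i,J_i}\le\frac{e^\eta m}{q_0}\cdot\frac{J_i}i.\tag{A.5}
$$
The second inequality follows from (2) and (A.2). For the first, note that a hypothesis is deactivated if its clock ever reaches its $H$th exceedance. This settles the case $J_i\ge H$.

Otherwise $i>\rho_1$. Write $j=J_i$. Using $\sqrt{2v}\le\eta v+1/(2\eta)$, then $j\ge j_i$, and then $\eta\le1/2$, we find
$$
\log\frac j{b_j}\le\eta+\frac{(1+\eta)L}j+\frac1{2\eta}\le\eta+\log\frac i\rho-\frac1{2\eta}\le\log\frac i\rho-\eta.
$$
Hence $E'_{ij}\le e^\eta j\rho/(ti)\le b_j/t$. So $i$ is deactivated at level $\bar R$, no later than time $E'_{ij}$. This proves (A.5).

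We next bound $\sum_{i>\rho}J_i/i$. We have $\sum_{\rho<i\le\rho_1}1/i\le2+1/\eta$. Also $\log(i/\rho)-1/\eta=\log(ei/\rho_1)$, and comparison with an integral gives
$$
\sum_{\rho_1<i\le m}\frac1{i\log(ei/\rho_1)}\le1+\log\log(em).
$$
Therefore
$$
\sum_{i>\rho}\frac{j_i}i\le(1+\eta)L\log\log(em)+CL.\tag{A.6}
$$

By Lemma A.1, for real $y\ge0$,
$$
\mathbb P(J_i-j_i>y)\le e^{-\eta^2(j_i+\lfloor y\rfloor)/2}\le e^{-\eta^2y/2}.
$$
So the independent variables $\xi_i=\eta^2(J_i-j_i)/2$ are stochastically dominated by standard exponentials. Consequently,
$$
\mathbb E\exp\Big(\sum_{i>\rho}\frac{\xi_i}{2i}\Big)\le\prod_{i=1}^m\Big(1-\frac1{2i}\Big)^{-1}\le em.
$$
By Markov's inequality, $\sum_{i>\rho}(J_i-j_i)/i\le4L/\eta^2$ except with probability at most $em\,e^{-L}\le\varepsilon/4$. Together with (A.4)–(A.6), this gives, outside that exceptional event,
$$
\sum_{i=1}^mD_i\le\frac{mL}q\{e^{8\eta}\log\log(em)+C\}.\tag{A.7}
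$$

**Step 5: from clock time to permutations.** Outside the exceptional events of Steps 1 and 4, (A.3) and (A.7) bound the total clock time by
$$
U=\frac{mL}q\{e^{9\eta}\log\log(em)+C\},
$$
where we may take $C\ge2/\eta^2$.

Run one clock at a time. Decisions to stop or switch clocks depend only on what has already been seen. By lack of memory, the number of permutations drawn is then a unit-rate Poisson process in the total elapsed time; we extend it independently after termination. By the Chernoff bound, its value at time $U$ exceeds $e^\eta U$ with probability at most
$$
\exp\{-U(\eta e^\eta-e^\eta+1)\}\le e^{-\eta^2U/2}\le e^{-L}\le\varepsilon/4.
$$

Take $B=e^\eta U$, which has the stated form. Outside four events of probability at most $\varepsilon/4$ each, the cap is not exceeded and $[k]\subseteq\mathcal S$. $\blacksquare$

### A.3 Section 3

*Proof of Theorem 3.* Put
$$
t=q'k/m,\qquad\ell=\log(k/\varepsilon),\qquad\Lambda=m\ell\log\log(m/k).
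$$
Then $\ell\to\infty$, and $t<a$ for large $m$. Fix $K>1$ and $\zeta'\in(\zeta,1)$.

Let $\mathcal F$ be generated by the auxiliary randomness and all observed indicators. Let $n_i$ and $s_i$ be the final numbers of draws and exceedances for hypothesis $i$. The likelihood is proportional to $\prod_ip_i^{s_i}(1-p_i)^{n_i-s_i}$, whatever the sampling rule. So the $P_i$, $i>k$, are independent given $\mathcal F$. On $(0,a)$, their conditional densities satisfy
$$
f_i(x)\propto x^{s_i}(1-x)^{n_i-s_i}.\tag{A.8}
$$

**Step 1: FDR control limits the size of the output.** Given $\boldsymbol P$ and $\mathcal F$, each $i>k$ is null with probability at least $\pi_0/\kappa$. Property (F) applies conditionally on the set of nulls, so it also holds after averaging over that set. Therefore
$$
q\ge\frac{\pi_0}\kappa\,\mathbb E\left[\frac{(|\mathcal S|-k)_+}{1\vee|\mathcal S|}\right],
\qquad\text{whence}\qquad
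\mathbb P(|\mathcal S|>Kk)\le\frac{q\kappa}{\pi_0}\cdot\frac K{K-1}.\tag{A.9}
$$

**Step 2: containment limits the posterior mass left behind.** Define
$$
w_i=\mathbb P(P_i\le t\mid\mathcal F),\qquad W=\sum_{i>k,\ i\notin\mathcal S}w_i.
$$
At least $k$ p-values are at most $t$, so every $i$ with $P_i\le t$ belongs to $\mathcal S^\infty(q')$. By (C) and conditional independence,
$$
1-\varepsilon\le\mathbb E\prod_{i>k,\ i\notin\mathcal S}(1-w_i)\le\mathbb Ee^{-W}.
$$
Since $1-e^{-x}\ge x/(1+x)$, it follows that
$$
\mathbb P(W>K\varepsilon)\le\frac\varepsilon{1-e^{-K\varepsilon}}\le\varepsilon+\frac1K.\tag{A.10}
$$
Let $\mathcal E=\{|\mathcal S|\le Kk,\ W\le K\varepsilon\}$. This event belongs to $\mathcal F$.

**Step 3: on $\mathcal E$, many exceedances have been seen.** For $x\in[t,a)$, put
$$
h(x)=\frac{\zeta'\ell}{\log(ex/t)},\qquad g(x)=\frac{h(x)}x\le\frac\ell t.
$$
Then
$$
m\int_t^ag(x)\,dx=\zeta'm\ell\log\log(ea/t)\sim\zeta'\Lambda.
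$$
Let $I=\{i>k:t\le P_i<a\}$, and define
$$
G=\sum_{i\in I}g(P_i),\qquad V=\sum_{i\in I\setminus\mathcal S}g(P_i)\,1_{\{s_i<h(P_i)\}}.
$$
Comparing term by term,
$$
\sum_{i\in I}\frac{s_i}{P_i}\ge G-|\mathcal S|\frac\ell t-V.\tag{A.11}
$$

We treat the three terms on the right. First, $G$ is a sum of independent terms in $[0,\ell/t]$, with $\mathbb EG\sim\zeta'\kappa\Lambda$. Its variance is at most $(\ell/t)\mathbb EG=o(\Lambda^2)$, so $G=(\zeta'\kappa+o_{\mathbb P}(1))\Lambda$. Second, on $\mathcal E$ we have $|\mathcal S|\ell/t\le Km\ell/q'=o(\Lambda)$.

Third, let $x\in[t,a)$. By (A.8) and the inequality $s_i+1\le e^{s_i}$,
$$
w_i=\int_0^tf_i(y)\,dy\ge f_i(x)\int_0^t(y/x)^{s_i}\,dy\ge t\,f_i(x)\,(ex/t)^{-s_i}.
$$
Thus $s_i<h(x)$ implies $f_i(x)\le w_ie^{\zeta'\ell}/t$. Since $\varepsilon e^\ell/t=m/q'$, on $\mathcal E$ we obtain
$$
\mathbb E(V\mid\mathcal F)\le\frac{We^{\zeta'\ell}}t\int_t^ag(x)\,dx\le\frac K{q'}\,e^{-(1-\zeta')\ell}\,m\int_t^ag(x)\,dx=o(\Lambda).
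$$
So $V1_{\mathcal E}=o_{\mathbb P}(\Lambda)$. By (A.11), on $\mathcal E$,
$$
\sum_{i\in I}\frac{s_i}{P_i}\ge(\zeta'\kappa-o_{\mathbb P}(1))\Lambda.\tag{A.12}
$$

**Step 4: exceedances cost permutations.** Condition on $\boldsymbol P$. Whenever the procedure draws an indicator $X$ for some $i\in I$, add $X/P_i-1$ to a running sum. This sum is a martingale, and its increments have conditional variance at most $1/t$. Let $M$ be its value after $N\wedge\lfloor\zeta\kappa\Lambda\rfloor$ draws. Then $\mathbb EM^2\le\kappa\Lambda/t=o(\Lambda^2)$.

On $\mathcal E\cap\{N\le\zeta\kappa\Lambda\}$, (A.12) gives
$$
\zeta\kappa\Lambda\ge N\ge\sum_{i\in I}n_i=\sum_{i\in I}\frac{s_i}{P_i}-M\ge(\zeta'\kappa-o_{\mathbb P}(1))\Lambda.
$$
Because $\zeta'>\zeta$, the probability of this intersection tends to zero. By (A.9) and (A.10),
$$
\mathbb P(N\le\zeta\kappa\Lambda)\le\varepsilon+\frac1K+\frac{q\kappa}{\pi_0}\cdot\frac K{K-1}+o(1).
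$$
Since $K$ can be arbitrarily large, the theorem follows. $\blacksquare$

*Proof of Theorem 4.* Put $t_r=q'r/m$. Write $\mathbb P_x$ for the law of a single Bernoulli($x$) sequence. We call $r$ a *visited level* if the iteration applies $d_r$.

**Step 1: each test rarely removes a small p-value.** The constant $1$ is a valid p-value, $q<1$, and $d_m$ is non-randomized. Hence $d_m(1,1,\dots)=0$.

Let $y\le t_r$. Take $r$ p-values equal to $y$ and the rest equal to $1$. These $r$ hypotheses belong to $\mathcal S^\infty(q')$. If they are all in the output, then $\mathcal S^2$ consists exactly of them, and each of them passes $d_r$. So (C) gives $\mathbb P_y(d_r=1)^r\ge1-\varepsilon$, and therefore
$$
\mathbb P_y(d_r=0)\le\frac{-\log(1-\varepsilon)}r\le\frac{2\varepsilon}r\qquad(y\le t_r).\tag{A.13}
$$

**Step 2: each test rarely removes a nearby p-value quickly.** Put
$$
c_1=\frac{q'(1-q')}{128},\qquad \nu_r=c_1\frac mr\log\frac r\varepsilon.
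$$
Let $t_r<x\le1\wedge(8r/m)$. Under $\mathbb P_{t_r}$, the likelihood ratio of one draw has second moment $1+\chi^2$, where
$$
\chi^2=\frac{(x-t_r)^2}{t_r(1-t_r)}\le\frac{64\,r}{q'(1-q')\,m}.
$$
Hence $(1+\chi^2)^{\nu_r}\le(r/\varepsilon)^{1/2}$. The event $\{d_r=0,\ \tau_r\le\nu_r\}$ depends only on the first $\lfloor\nu_r\rfloor$ draws. By the Cauchy–Schwarz inequality and (A.13),
$$
\mathbb P_x(d_r=0,\ \tau_r\le\nu_r)\le\left\{\frac{2\varepsilon}r\Big(\frac r\varepsilon\Big)^{1/2}\right\}^{1/2}\le2r^{-1/4}.\tag{A.14}
$$

**Step 3: simultaneous bounds under the global null.** Now let the $P_i$ be independent and uniform. For every $r$, visited or not, define
$$
\begin{aligned}
A_r&=\#\{i:d_r(X_i)=1\},\\
F_r&=\#\{i:P_i\le t_r,\ d_r(X_i)=0\},\\
Q_r&=\#\{i:t_r<P_i\le8r/m,\ d_r(X_i)=0,\ \tau_r(X_i)\le\nu_r\}.
\end{aligned}
$$
These counts are binomial. By the level of $d_r$, (A.13) and (A.14), their means are at most $qr$, $1$ and $16r^{3/4}$, respectively.

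For each power of two $s\in[\sqrt m,m/8]$, let $I_s=\{i:4s/m<P_i\le8s/m\}$. These sets are disjoint, and $|I_s|$ is binomial with mean $4s$. Chernoff bounds and a union bound show that, with probability tending to one,
$$
A_r\le\frac{1+q}2\,r,\qquad F_r\le3\log m,\qquad Q_r\le32r^{3/4},\qquad|I_s|\ge3s
$$
for all $r\in[\sqrt m,m]$ and all such $s$. We work on this event.

**Step 4: counting.** While the selected set has at least $\sqrt m$ members, each step multiplies its size by at most $(1+q)/2$. So the visited levels above $\sqrt m$ decrease geometrically, and the size eventually falls below $\sqrt m$.

Fix $s$, and consider the first selected set with fewer than $s$ members. At least $2s$ members of $I_s$ lie outside it. Each of them was removed at a visited level $r\ge s$, for which $P_i\le8r/m$.

Those with $P_i\le t_r$ are counted by $F_r$. Summing over the $O(\log m)$ visited levels above $\sqrt m$, they number $O(\log^2m)$. All the others were removed at levels $r<8s/q'$. Among these, the ones with $\tau_r(X_i)\le\nu_r$ are counted by $Q_r$, and a geometric sum shows that they number $O(s^{3/4})$. The implied constants depend only on $q$ and $\delta$.

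For large $m$, at least $s$ members of $I_s$ remain. Each of them consumed more than $\nu_r$ permutations for some $r\in[s,8s/q')$. So the hypotheses in $I_s$ consumed at least
$$
s\cdot c_1\frac{q'm}{8s}\log\frac s\varepsilon\ \ge\ \frac{c_1q'}{16}\,m\log\frac m\varepsilon
$$
permutations. For large $m$, there are at least $(\log m)/2$ values of $s$. Summing over them proves the theorem with $c=c_1q'/32$. $\blacksquare$
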